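\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\title{Globally Optimal Chance-Constrained Message Passing\\ up to the Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chance-constrained active inference minimizes a Bethe free energy while keeping a prescribed share of each belief in a safe region. The stationary points of this problem are known to be fixed points of belief propagation with a local correction. This does not ensure that a fixed point is optimal, or that the iteration finds one: we show that the parallel iteration can fail even on a tree. We prove that a damped iteration, built from the same correction, converges geometrically to the unique global minimizer whenever the correlation-weighted non-backtracking walks of the graph have growth rate below one. The result holds for factors bounded above and below, on discrete or continuous spaces, with any number of overlapping chance constraints per variable. The rate does not depend on the constraints, and every iterate satisfies them. For pairwise models of degree $d\ge3$ and correlation at most $\tau$, the number of rounds needed at each variable is independent of the size of the graph when $(d-1)\tau<1$. This threshold is exact, and near it our rate is within a logarithmic factor of the best possible for any local algorithm.
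\end{abstract}

\section{Introduction}

An agent that plans under uncertainty must usually accept some risk of leaving its safe operating region. Active inference (ActInf) treats planning as free energy minimization \citep{friston}, and for the Bethe free energy this leads to message passing \citep{yedidia,senoz}. \citet{laar} brought risk into this picture through chance constraints on beliefs. Their Theorem~1 says that a stationary belief under an active constraint is the uncorrected belief, rescaled separately inside and outside the safe region. Their Theorem~2 expresses the rescaling as an auxiliary factor in belief propagation.

Both theorems describe fixed points. They leave open whether a fixed point exists, whether it minimizes the free energy, and whether message passing reaches it. The standard convergence conditions for belief propagation \citep{ihler,mooij} do not apply, because they assume fixed factors. The auxiliary factor depends on all incoming messages, and so it reflects each message back to its sender. Damping is a common remedy in message passing for ActInf, where it is tuned empirically \citep[e.g.,][]{nuijten}.

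The closest convergence results concern prescribed marginals, which are a special case of the constraints considered here. \citet{teh} combine propagation with scaling to find stationary points. \citet{haasler} prove global convergence on trees. \citet{fan} give iteration bounds on trees and junction trees that are polynomial in the number of constraints and the inverse accuracy. \citet{carlier} proves a geometric rate for multi-marginal scaling, which deteriorates exponentially with the size of the total cost. On the variational side, \citet{heskes}, \citet{watanabe} and \citet{leisenberger} give conditions for convexity of the Bethe free energy. Our condition on the graph is of the type introduced by \citet{watanabe}, and for finite alphabets the uniqueness of the optimum can be deduced from their work. To our knowledge, no convergence rate was known for chance-constrained message passing on loopy graphs.

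This paper strengthens the theorems of \citet{laar} in three steps, for models with factors bounded above and below.
\begin{enumerate}
\item For arbitrary families of chance constraints, a minimizer exists and is a corrected belief. Below the threshold it is the only stationary point, and the free energy gap bounds the divergence from it with the best possible constant. (Theorem~\ref{thm:opt})
\item A damped parallel iteration reaches this minimizer at a geometric rate that does not depend on the constraints or the state spaces. (Theorem~\ref{thm:rate})
\item For pairwise models of bounded degree, convergence at each variable is uniform in the size of the graph, throughout the range of interaction strengths in which any local algorithm can have a uniform geometric rate. (Theorem~\ref{thm:local} and Proposition~\ref{prop:sharp})
\end{enumerate}
For planning in a state-space model, it follows that the number of rounds does not grow with the horizon, and that truncating the horizon has an exponentially small effect on the first action.

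\section{Problem Statement}

We write $p(g)=\int g\,dp$ and $\osc g=\sup g-\inf g$. The Kullback--Leibler divergence is $D(p\|q)$, and $J(p,q)=D(p\|q)+D(q\|p)$. The Hellinger distance is defined by $d_H(p,q)^2=\int(\sqrt{dp}-\sqrt{dq})^2$. For collections of variable beliefs, $D$ and $d_H^2$ denote sums over the variables involved.

\subsection{Factor Graphs and the Bethe Free Energy}

The model has $n$ variables $x_i$, each in a standard Borel space $\mathcal X_i$, and is proportional to
\[
\prod_a f_a(x_a)\prod_i\nu_i(dx_i).
\]
The $\nu_i$ are arbitrary probability measures, which absorb the single-variable factors and the observations. We write $i\in a$ when $x_i$ is an argument of $f_a$. Each factor has between $2$ and $k$ arguments, and each variable belongs to at most $d$ factors. Throughout, we assume that the factors can be scaled so that
\begin{equation}\label{eq:bounded}
1\le f_a\le e^\beta .
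\end{equation}
The letters $C\ge1$ and $c\in(0,1)$ denote constants that depend only on $(d,k,\beta)$ and may change from line to line. In every case $C$ and $1/c$ are bounded by a fixed power of $dke^{k\beta}$.

Let $q_i$ be variable beliefs, and let $q_a$ be factor beliefs with marginals $q_i$. The Bethe free energy is
\begin{gather*}
F[q]=\sum_iH_i(q_i)+\sum_aG_a(q_a),\\
H_i(q_i)=D(q_i\|\nu_i),\qquad G_a(q_a)=D\Big(q_a\Big\|\bigotimes_{i\in a}q_i\Big)-q_a(\log f_a).
\end{gather*}
On a tree it is the exact variational free energy.

Let $v_{ai}$ be the logarithm of the message from $a$ to $i$, and put $s_i=\sum_{a\ni i}v_{ai}$. The message from $j$ to $a$ is $e^{-v_{aj}}q_j$, so the sum-product update for $v_{ai}$ is
\[
T_{ai}(q,v_a)(x_i)=\log\int f_a(x_a)\prod_{j\in a\setminus i}e^{-v_{aj}(x_j)}q_j(dx_j).
\]
Additive constants in log-messages are immaterial. We put $\|v_a\|=\max_{i\in a}\osc v_{ai}$. By \eqref{eq:bounded}, $\|T_a(q,v_a)\|\le\beta$ always holds.

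\subsection{Interaction Strength}

For distinct $i,j\in a$, let $\rho_a(i,j)$ be the supremum of the correlation between a function of $x_i$ and a function of $x_j$. The supremum is taken over all such functions and all laws proportional to $f_a\bigotimes_{l\in a}p_l$, where the $p_l$ are probability measures. Appendix~\ref{app:tools} recalls why $\rho_a(i,j)\le\tanh(\beta/2)$.

A \emph{non-backtracking walk} is a sequence $(i_0,a_1,i_1,\dots,a_l,i_l)$ in which $i_{r-1}$ and $i_r$ are distinct arguments of $a_r$, and $a_r\ne a_{r+1}$. Its weight is $\prod_r\rho_{a_r}(i_{r-1},i_r)$, which equals one for $l=0$. Define the growth rate
\[
\kappa=\limsup_{l\to\infty}\,(\text{total weight of the walks of length }l)^{1/l}.
\]
If $\kappa<1$, the total weight $\Gamma_{ij}$ of the walks from $i$ to $j$ is finite. The matrix $\Gamma$ is symmetric, and we denote its largest eigenvalue by $\chi\ge1$. We set $\lambda=1/\chi$ if $\kappa<1$, and $\lambda=0$ if $\kappa=1$.

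Row sums give simple bounds. Every tree has $\kappa=0$ and $\chi\le n$. A pairwise model with all $\rho_a\le\tau$ has $\kappa\le(d-1)\tau$. If $(d-1)\tau<1$, it also has
\begin{equation}\label{eq:gamma}
\chi\le\frac1\gamma,\qquad\text{where}\quad\gamma=\frac{1-(d-1)\tau}{1+\tau}.
\end{equation}
The equation $(d-1)\tau=1$ is the uniqueness threshold of the Ising model on the $d$-regular tree.

\subsection{Chance Constraints}

Each variable carries an arbitrary family $\mathfrak S_i$ of measurable safe regions. The family may be empty or infinite, and its members may overlap. The allowed beliefs form the set
\[
\mathcal C_i=\{q_i:\ q_i(S)\ge1-\epsilon_{i,S}\ \text{ for all }S\in\mathfrak S_i\},\qquad\epsilon_{i,S}\in[0,1].
\]
We call $q_i$ \emph{feasible} if $q_i\in\mathcal C_i$ and $H_i(q_i)<\infty$, and we assume that each variable has a feasible belief. Let $F^*$ be the infimum of $F$ over feasible beliefs.

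The \emph{correction} $\Pi_i[p]$ is the minimizer of $D(\cdot\|p)$ over $\mathcal C_i$, where $p$ is first normalized. For a single constraint it is the rule of \citet{laar}. That is, $\Pi_i[p]=p$ if $p(S)\ge1-\epsilon$, and otherwise
\begin{equation}\label{eq:mixture}
\Pi_i[p]=(1-\epsilon)\,p(\cdot\mid S)+\epsilon\,p(\cdot\mid S^c).
\end{equation}
A collection $q^*$ of variable beliefs is \emph{stationary} if there are bounded log-messages $v^*$ with
\begin{equation}\label{eq:stat}
q_i^*=\Pi_i[e^{s_i^*}\nu_i],\qquad v^*_{ai}=T_{ai}(q^*,v_a^*)+\text{const}.
\end{equation}
With at most one constraint per variable, these are the belief propagation equations on the augmented graph of \citet{laar}. We address two questions:
\begin{enumerate}
\item When do the equations \eqref{eq:stat} characterize the global minimizer?
\item How many rounds of message passing does it take to find it?
\end{enumerate}

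\section{Convergent Chance-Constrained Message Passing}

We first identify the stationary points with the minimizers, and then turn to the algorithm. Appendix~\ref{app:tools} collects the standard tools, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Stationary Points}

Following \citet{welling}, we eliminate the factor beliefs. Each one solves an entropic transport problem. The next lemma is a quantitative form of known facts about that problem \citep{laborde,carlier}.

\begin{lemma}\label{lem:factor}
Fix a factor $a$ and probability measures $q=(q_i)_{i\in a}$. The equations $v_{ai}=T_{ai}(q,v_a)+\mathrm{const}$ have a bounded solution $\varphi_a(q)$, unique up to constants, and
\begin{equation}\label{eq:lip}
\|\varphi_a(q)-\varphi_a(q')\|\le C\,d_H(q,q').
\end{equation}
The law $\pi_a(q)\propto f_a\bigotimes_{i\in a}(e^{-\varphi_{ai}(q)}q_i)$ has marginals $q_i$. Put $W_a(q)=G_a(\pi_a(q))$. Every law $r_a$ whose marginals satisfy $D(r_i\|q_i)<\infty$ obeys
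\begin{equation}\label{eq:identity}
G_a(r_a)-W_a(q)+\sum_{i\in a}(r_i-q_i)(\varphi_{ai}(q))=D(r_a\|\pi_a(q))-\sum_{i\in a}D(r_i\|q_i).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:factor}.\end{proof}

In particular, $\pi_a(q)$ is the optimal factor belief with marginals $q_i$, and $-\beta\le W_a\le0$. From now on we write
\[
F(q)=\sum_iH_i(q_i)+\sum_aW_a(q),\qquad\Phi_i(q)=\sum_{a\ni i}\varphi_{ai}(q).
\]
Stationarity then reads $q_i^*=\Pi_i[e^{\Phi_i(q^*)}\nu_i]$. The terms $W_a$ need not be convex, but their total lack of convexity is controlled by $\lambda$.

\begin{lemma}\label{lem:convex}
If $\kappa\le1$ and $D(r\|q)<\infty$, then
\[
\sum_aW_a(r)\ge\sum_aW_a(q)-\sum_i(r_i-q_i)(\Phi_i(q))-(1-\lambda)D(r\|q).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:convex}.\end{proof}

\begin{theorem}\label{thm:opt}
\emph{(a)} On every graph the value $F^*$ is attained, and every minimizer $q^*$ is stationary. The density of $q_i^*$ with respect to the uncorrected belief $e^{s_i^*}\nu_i$ is measurable for the $\sigma$-field generated by $\mathfrak S_i$.

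\emph{(b)} If $\kappa\le1$, then every stationary $q^*$ and every feasible $r$ satisfy
\begin{equation}\label{eq:growth}
F(r)-F(q^*)\ge\lambda\sum_iD(r_i\|q_i^*).
\end{equation}
Thus every stationary point is a global minimizer, and for $\kappa<1$ there is exactly one.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:opt}.\end{proof}

For finitely many safe regions, part (a) says that $q_i^*$ is a mixture of truncations of the uncorrected belief, one for each cell cut out by the regions. Computing $\Pi_i$ is then a finite convex program in the masses of these cells.

\subsection{Damped Message Passing}

Algorithm~\ref{alg} damps both equations in \eqref{eq:stat}. Beliefs are damped towards an earlier belief, which is refreshed every $m$ rounds; the choice $m=1$ is ordinary damping. A round costs one sum-product update per edge and one correction per variable. Because the correction comes last, every iterate satisfies all chance constraints.

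\begin{algorithm}
\caption{Damped chance-constrained message passing}\label{alg}
\begin{algorithmic}
\STATE Choose a step $\alpha\in(0,1/2]$ and an integer period $m\ge1$
\STATE Set $q_i^0=\Pi_i[\nu_i]$ and $v^0_{ai}=0$
\FOR{$t=1,2,\dots$}
\STATE Let $\bar t$ be the largest multiple of $m$ that is smaller than $t$
\STATE On every edge, set $v_{ai}^t=(1-\frac1k)\,v_{ai}^{t-1}+\frac1k\,T_{ai}(q^{t-1},v_a^{t-1})$
\STATE At every variable, set $q_i^t=\Pi_i\big[(dq_i^{\bar t}/d\nu_i)^{1-\alpha}\,e^{\alpha s_i^t}\,\nu_i\big]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm never computes $\varphi_a(q)$. The next lemma shows that one message update per round is enough to track it.

\begin{lemma}\label{lem:track}
For each factor there is a function $V_a(q,v_a)$, defined for $\|v_a\|\le\beta$, such that $\|v_a-\varphi_a(q)\|\le V_a(q,v_a)\le C$ and the iterates satisfy
\[
V_a(q^t,v_a^t)\le(1-c)\,V_a(q^{t-1},v_a^{t-1})+C\Big(\sum_{i\in a}d_H(q_i^t,q_i^{t-1})^2\Big)^{1/2}.
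\]
Moreover, $\|v_a^t-v_a^{t-1}\|\le2V_a(q^{t-1},v_a^{t-1})$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:track}.\end{proof}

\begin{theorem}\label{thm:rate}
There is a constant $c$ such that Algorithm~\ref{alg}, with $m=1$ and $\alpha\le c$, has the following properties for every choice of priors and chance constraints. If $\kappa<1$, then
\[
\frac1\chi\sum_iD(q_i^t\|q_i^*)\le F(q^t)-F^*\le Cn\Big(1+\frac\alpha{2\chi}\Big)^{-t}.
\]
If $\kappa\le1$, then $F(q^t)-F^*\le Cn/(\alpha t)$ for all $t\ge1$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:rate}.\end{proof}

The step does not depend on the distance to the threshold. Neither bound deteriorates as $\epsilon_{i,S}\to0$ or $\nu_i(S)\to0$, although the Lagrange multipliers can diverge in these limits.

\subsection{Convergence Independent of the Graph Size}

To guarantee a given accuracy at every variable, Theorem~\ref{thm:rate} asks for a number of rounds that grows like $\log n$. We remove this dependence by estimating each direction of an edge separately.

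\begin{lemma}\label{lem:edge}
Let $a=\{i,j\}$ and $\rho_a(i,j)\le\tau$, where $0<\tau\le1/2$. For all $q$ and $q'$ with finite $J(q_i,q_i')$ and $J(q_j,q_j')$,
\[
(q_i'-q_i)\big(\varphi_{ai}(q')-\varphi_{ai}(q)\big)\le A_1J(q_i,q_i')+A_2J(q_j,q_j'),
\]
where $A_1=\frac{\tau(1-2\tau)}{2(1-\tau^2)}$ and $A_2=\frac{\tau}{2(1-\tau^2)}$. In particular, $A_1+A_2=\frac\tau{1+\tau}$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:edge}.\end{proof}

\begin{theorem}\label{thm:local}
Let $k=2$ and $d\ge3$. Suppose that all $\rho_a\le\tau$, where $0<(d-1)\tau<1$, and let $\gamma$ be as in \eqref{eq:gamma}. There is a constant $c$ such that, if $\alpha\le c$ and $\alpha(1-c)^m\le c\gamma$, then for every multiple $t$ of $m$,
\[
\max_iD(q_i^*\|q_i^t)\le\frac C\gamma\Big(1+\frac{\alpha\gamma}4\Big)^{-t/m}.
\]
In particular, with $\alpha=c$ and $m=\lceil C\log(2/\gamma)\rceil$, every belief is within $\delta\in(0,1)$ of its optimum in total variation after
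\[
O\Big(\frac1\gamma\,\log\frac2\gamma\,\log\frac2{\gamma\delta}\Big)
\]
rounds. The implied constant depends only on $d$ and $\beta$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:local}.\end{proof}

Ordinary damping is also covered. With $m=1$ and $\alpha=c\gamma$, it needs $O(\gamma^{-2}\log(2/(\gamma\delta)))$ rounds.

\section{Examples}

Call two variables adjacent if they share a factor. An algorithm is \emph{local} if its output at $i$ after $t$ rounds depends only on the part of the model within distance $t$ of $i$. By induction on $t$, Algorithm~\ref{alg} is local.

\subsection{Planning over a Long Horizon}

Consider states $x_0,\dots,x_N$, controls $u_0,\dots,u_{N-1}$ and transition factors $f_l(x_l,u_l,x_{l+1})$ that satisfy \eqref{eq:bounded}. Gaussian transitions restricted to fixed compact state and control sets are an example. Any state or control may carry chance constraints, and $\beta$ may be arbitrarily large.

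\begin{corollary}\label{cor:horizon}
With $m=1$ and a suitable step $\alpha=c$, every variable satisfies $\|q_i^t-q_i^*\|_1\le Ce^{-ct}$, uniformly in $N$. Extending the model beyond time $N$ changes the optimal belief about $u_0$ by at most $Ce^{-cN}$ in total variation.
\end{corollary}
\begin{proof}See Appendix~\ref{pf:horizon}.\end{proof}

\subsection{Comparison with the Undamped Rule}

By a \emph{$\tau$-Ising model} we mean a model with $\mathcal X_i=\{-1,1\}$ and factors proportional to $1+\tau x_ix_j$, where $0<\tau<1$. Here $\rho_a=\tanh(\beta/2)=\tau$. The undamped parallel iteration of \eqref{eq:stat} is $v^t=T(q^{t-1},v^{t-1})$, $q_i^t=\Pi_i[e^{s_i^t}\nu_i]$.

\begin{proposition}\label{prop:star}
For every $\tau\in(0,1)$ and $\epsilon\in(0,1/2)$ there is a $\tau$-Ising model on a star, with one chance constraint of level $\epsilon$ at each leaf, on which the undamped parallel iteration from $v^0=0$ does not converge.
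\end{proposition}
\begin{proof}See Appendix~\ref{pf:star}.\end{proof}

Without the constraints, belief propagation solves this model in two rounds. With them, Theorem~\ref{thm:rate} still applies, since $\kappa=0$.

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Let $d\ge3$ and $\tau\in(0,1)$, and consider chance-constrained $\tau$-Ising models of degree at most $d$.

\emph{(a)} On every graph with $\kappa<1$, there are priors and constraints for which the constant $1/\chi$ in \eqref{eq:growth} cannot be increased.

\emph{(b)} If $(d-1)\tau>1$, then on every $d$-regular graph there are priors and constraints with a stationary point that is not a minimizer.

\emph{(c)} The worst-case total variation error of any local algorithm after $t$ rounds is at least $((d-1)\tau-o(1))^t$ if $(d-1)\tau\le1$. It is bounded away from zero if $(d-1)\tau>1$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:sharp}.\end{proof}

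A geometric rate that is uniform in the graph is therefore achievable by a local algorithm exactly when $(d-1)\tau<1$. For $\gamma\le1/4$, part (c) requires $\Omega(\gamma^{-1}\log(1/\delta))$ rounds as $\delta\to0$. For fixed $d$ and $\beta$, Theorem~\ref{thm:local} matches this up to the factor $\log(2/\gamma)$.

\section{Conclusions}

We have shown that the local correction of \citet{laar}, combined with damping, solves the chance-constrained Bethe problem globally up to the uniqueness threshold. The bounds on the number of rounds are unaffected by the number, shape and tightness of the constraints. For pairwise models below the threshold, and for state-space models, they are also unaffected by the size of the model.

The results concern exact message updates under assumption \eqref{eq:bounded}. They do not cover Gaussian factors on unbounded spaces, Gaussian approximations of the messages, or point-mass constraints on controls, all of which appear in the simulations of \citet{laar}. As in that work, the chance constraints apply to beliefs, and we make no claim about violation frequencies in closed loop. The dependence of the constants on $(d,k,\beta)$ has not been optimized.

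\appendix
\section*{Appendix}
\section{Information Inequalities}\label{app:tools}

We use the following result of \citet[Theorems 2.1 and 2.2]{csiszar}. Let $\mathcal C$ be a convex set of probability measures that is closed in total variation and contains a measure of finite divergence from $p$. Then $D(\cdot\|p)$ has a unique minimizer $\Pi[p]$ on $\mathcal C$, and
\begin{equation}\label{eq:pyth}
D(r\|p)\ge D(r\|\Pi[p])+D(\Pi[p]\|p)\qquad\text{for all }r\in\mathcal C.
\end{equation}
Each $\mathcal C_i$ is convex and closed. Hence a stationary $q^*$ and a feasible $r_i$ satisfy
\begin{equation}\label{eq:pythstar}
H_i(r_i)-H_i(q_i^*)-(r_i-q_i^*)(s_i^*)\ge D(r_i\|q_i^*).
\end{equation}
We also use the standard bounds $\|p-q\|_1\le2d_H(p,q)$ and $d_H^2\le D$, the subadditivity of $d_H^2$ over product measures, and Pinsker's inequality in the form $|(p-q)(g)|\le\sqrt{D(p\|q)}\,\osc g$. The divergence is the supremum of its values on finite partitions, and is therefore lower semicontinuous under setwise convergence.

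Let $p'\propto e^gp$ with $g$ bounded, and put $q=\Pi[p]$ and $q'=\Pi[p']$. Adding the two instances of \eqref{eq:pyth} gives $J(q,q')\le(q'-q)(g)$. By Pinsker's inequality,
\begin{equation}\label{eq:projlip}
d_H(q,q')\le\sqrt{J(q,q')}\le\osc g.
\end{equation}

Finally, consider a law on two variables that is proportional to $\tilde f\,(p_1\otimes p_2)$, with $1\le\tilde f\le e^\beta$. Every two-variable marginal in the definition of $\rho_a$ has this form. Let $K$ and $K^*$ be its two conditional expectation operators. Two conditional laws of the same variable have a likelihood ratio in an interval $[z,ze^{2\beta}]$. By convexity, their total variation distance is at most
\[
\frac{(1-z)(ze^{2\beta}-1)}{z(e^{2\beta}-1)}\le\tanh(\beta/2).
\]
Thus $K$ and $K^*$ contract oscillations by the factor $\tanh(\beta/2)$. Applying the spectral theorem to the powers of $KK^*$ gives the same bound for the norm of $K$ on centered $L^2$ functions. This proves $\rho_a(i,j)\le\tanh(\beta/2)$.

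\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:factor}}\label{pf:factor}

We drop the index $a$ and use the dual approach of \citet{carlier}. Put $Q=\bigotimes q_i$ and
\[
L(q,v)=-\sum_iq_i(v_i)-\log Q\big(fe^{-\sum_iv_i}\big).
\]
This function is concave in $v$ and does not change when constants are added to the $v_i$. Let $b$ be the law proportional to $fe^{-\sum v_i}Q$. For $\|v\|\le\beta$, its density with respect to $Q$ lies in $[e^{-(k+1)\beta},e^{(k+1)\beta}]$. Its marginals are $b_i\propto e^{T_i-v_i}q_i$, where $T_i=T_i(q,v)$. Replacing $v_i$ by $T_i$ increases $L$ by
\begin{equation}\label{eq:gain}
\log q_i(e^{T_i-v_i})-q_i(T_i-v_i)=D(q_i\|b_i)\le\tfrac18\big(\osc(T_i-v_i)\big)^2,
\end{equation}
where the inequality is Hoeffding's lemma.

\emph{Existence.} The set $\{v:0\le v_i\le\beta\}$ is closed, bounded and convex in $\prod_iL^2(q_i)$, and $L$ is continuous and concave on it. So $L$ has a maximizer $v$ there. Up to a constant, replacing $v_i$ by $T_i$ stays in this set. By \eqref{eq:gain}, $b_i=q_i$ and $v_i=T_i+\text{const}$ almost everywhere. Then $\varphi=T(q,v)$ solves the equations everywhere, and $\pi=\pi(q)$ has marginals $q_i$.

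\emph{The identity.} Let $Z=Q(fe^{-\sum\varphi_i})$. The chain rule gives
\[
D(r_a\|\pi)=G(r_a)+\sum_iD(r_i\|q_i)+\sum_ir_i(\varphi_i)+\log Z.
\]
Taking $r_a=\pi$ shows that $W(q)=L(q,\varphi)$. Subtracting this case from the general one gives \eqref{eq:identity}.

\emph{Estimates for the dual gap.} Let $\|v\|\le\beta$. Put $h_i=v_i-\varphi_i$, normalized so that $q_i(h_i)=0$, and $g=\sum_ih_i$. Then $|h_i|\le2\beta$. With $\sigma(u)=(e^{-u}+u-1)^{1/2}$, define
\begin{equation}\label{eq:E}
E(q,v)=L(q,\varphi)-L(q,v)=\pi(g)+\log\pi(e^{-g})=\min_{z\in\mathbb R}\pi\big(\sigma(g+z)^2\big).
\end{equation}
In particular, $W(q)=\max_{\|v\|\le\beta}L(q,v)$. The minimizing $z$ satisfies $\pi(e^{-g-z})=1$, so $|g+z|\le\osc g\le2k\beta$. On this range $cu^2\le\sigma(u)^2\le Cu^2$. Since $\pi\ge cQ$,
\begin{equation}\label{eq:var}
c\sum_i\Var_{q_i}(h_i)\le E(q,v)\le C.
\end{equation}
For each $x_i$, the number $e^{T_i(q,v)-T_i(q,\varphi)}$ is the mean of $\exp(-\sum_{j\ne i}h_j)$ under a law with density at most $C$ with respect to $\bigotimes_{j\ne i}q_j$. Its logarithm is therefore at most $C\sum_jq_j(|h_j|)$ in absolute value. By \eqref{eq:var},
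\begin{equation}\label{eq:smooth}
\|T(q,v)-\varphi\|\le C\sqrt{E(q,v)}.
\end{equation}
Concavity of $L$ gives $E\le\sum_i(q_i-b_i)(h_i)$. The density $y_i=db_i/dq_i$ is at most $C$, so
\[
q_i\big((y_i-1)^2\big)\le Cq_i(y_i-1-\log y_i)=CD(q_i\|b_i).
\]
Cauchy--Schwarz and \eqref{eq:var} now give
\begin{equation}\label{eq:PL}
E(q,v)\le C\sum_iD(q_i\|b_i).
\end{equation}

\emph{Uniqueness and continuity.} By \eqref{eq:smooth}, \eqref{eq:PL} and \eqref{eq:gain},
\[
\|v-\varphi(q)\|\le\|v-T(q,v)\|+C\sqrt{E(q,v)}\le C\|v-T(q,v)\|.
\]
Every bounded solution has $\|v\|\le\beta$, so uniqueness follows. For $v=\varphi(q')$, the right side equals $C\|T(q',v)-T(q,v)\|$. After normalizing $v$, the integrands that define $T$ lie between $c$ and $C$. Hence this is at most $C\sum_i\|q_i-q_i'\|_1\le Cd_H(q,q')$. \qed

\subsection{Proof of Lemma \ref{lem:convex}}\label{pf:convex}

We share the entropy of each variable among its factors, as in \citet{heskes}. The shares are read off from the walk sums.

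\emph{Step 1: weights.} We construct $\omega_{ai}\in[0,1]$ such that, for all real $\xi_i$,
\begin{equation}\label{eq:weights}
\sum_{a\ni i}(1-\omega_{ai})\le1-\lambda,\qquad\sum_{i,j\in a}\rho_a(i,j)\,\omega_{ai}\omega_{aj}\,\xi_i\xi_j\le\sum_{i\in a}\omega_{ai}\xi_i^2,
\end{equation}
with the convention $\rho_a(i,i)=1$.

First let $\kappa<1$. Perron vectors of the irreducible blocks of $\Gamma$ give a vector $w>0$ with $u:=\Gamma w\le\chi w$. Let $y_{ai}$ be the contribution to $u_i$ of the walks whose first factor is $a$, and put $z_{ai}=u_i-y_{ai}\ge w_i$. Splitting off the first step of a walk gives
\begin{equation}\label{eq:walk}
u_i=w_i+\sum_{a\ni i}y_{ai},\qquad y_{ai}=\sum_{j\in a\setminus i}\rho_a(i,j)\,z_{aj}.
\end{equation}
Set $\omega_{ai}=z_{ai}/u_i$. Then $\sum_{a\ni i}(1-\omega_{ai})=1-w_i/u_i\le1-\lambda$. The inequality $2\zeta_i\zeta_j\le\zeta_i^2z_{aj}/z_{ai}+\zeta_j^2z_{ai}/z_{aj}$ gives
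\[
\sum_{i,j\in a}\rho_a(i,j)\zeta_i\zeta_j\le\sum_{i\in a}\Big(1+\frac{y_{ai}}{z_{ai}}\Big)\zeta_i^2=\sum_{i\in a}\frac{\zeta_i^2}{\omega_{ai}}.
\]
Taking $\zeta_i=\omega_{ai}\xi_i$ proves \eqref{eq:weights}. If $\kappa=1$, multiply the off-diagonal $\rho_a(i,j)$ by $\theta<1$, apply the construction, and take a subsequential limit of the weights as $\theta\uparrow1$.

\emph{Step 2: from variance to divergence.} Fix $a$ and drop it from the notation. By \eqref{eq:weights}, every law $b$ proportional to $f$ times a product measure satisfies
\begin{equation}\label{eq:varineq}
\Var_b\Big(\sum_i\omega_ig_i(x_i)\Big)\le\sum_i\omega_i\Var_b(g_i).
\end{equation}
We claim that $\pi=\pi(q)$ satisfies, for every law $r_a$,
\begin{equation}\label{eq:BL}
D(r_a\|\pi)\ge\sum_i\omega_iD(r_i\|q_i).
\end{equation}
This is a weighted form of the passage from spectral to entropic independence in \citet{anari}. We give a direct proof.

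Suppose first that the spaces are finite and $\pi>0$. By continuity we may assume $r_a>0$. For $\theta\in[0,1]$, let $b^\theta\propto\pi\exp(\sum_i\psi_i^\theta(x_i))$ be the member of this exponential family with marginals $b_i^\theta=(1-\theta)q_i+\theta r_i$. It exists and is smooth in $\theta$, because these marginals are positive. Put $U=\sum_i\partial_\theta\psi_i^\theta$. Differentiating $b^\theta(g)$ gives $(r_i-q_i)(g)=\Cov_{b^\theta}(g,U)$ for every function $g$ of $x_i$.

The function $\ell(\theta)=D(b^\theta\|\pi)$ has derivative $\sum_i(r_i-q_i)(\psi_i^\theta)$. Therefore $\ell(0)=\ell'(0)=0$ and $\ell''=\Var_{b^\theta}(U)$. With $g_i=(r_i-q_i)/b_i^\theta$, inequality \eqref{eq:varineq} gives
\[
\sum_i\omega_i\Var(g_i)=\Cov\Big(\sum_i\omega_ig_i,\,U\Big)\le\Big(\sum_i\omega_i\Var(g_i)\Big)^{1/2}\Var(U)^{1/2}.
\]
Hence $\ell''\ge\sum_i\omega_i\Var(g_i)=\partial_\theta^2\sum_i\omega_iD(b_i^\theta\|q_i)$. Integrating twice, and using $D(r_a\|\pi)=D(r_a\|b^1)+\ell(1)$, proves \eqref{eq:BL}.

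For general spaces we may assume $r_a\ll\pi$. Take a finite partition of each $\mathcal X_i$ and discard the $q_i$-null cells. The image of $\pi$ is positive. Its product reweightings are images of product reweightings of $\pi$, so they satisfy \eqref{eq:varineq}. Apply the finite case and the data processing inequality, and take the supremum over partitions.

\emph{Step 3.} Insert \eqref{eq:BL} in \eqref{eq:identity} with $r_a=\pi_a(r)$. Sum over $a$ and use the first part of \eqref{eq:weights}. \qed

\subsection{Proof of Theorem \ref{thm:opt}}\label{pf:opt}

(a) The $W_a$ are bounded, so the $H_i$ are bounded along a minimizing sequence. The densities $dq_i/d\nu_i$ are then uniformly integrable, and so are their tensor products. By the Dunford--Pettis theorem, a subsequence converges weakly in each $L^1(\nu_i)$. The limit satisfies the chance constraints. The product measures converge on rectangles, and hence, by uniform integrability, against all bounded functions. Thus each $L(q,v)$ converges, and $W_a=\max_vL(\cdot,v)$ is lower semicontinuous along the subsequence. The same is true of $H_i$, so the limit is a minimizer.

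Let $q$ be any minimizer and let $r_i$ be feasible. Obtain $q^\theta$ from $q$ by replacing $q_i$ with $(1-\theta)q_i+\theta r_i$. For $a\ni i$, write $\varphi^\theta=\varphi_a(q^\theta)$. The function $T_{ai}(q^\theta,\varphi^\theta)-\varphi^\theta_i$ is constant, so the logarithmic terms of $L(q^\theta,\varphi^\theta)$ and $L(q,\varphi^\theta)$ agree. Therefore
\[
W_a(q^\theta)-W_a(q)\le L(q^\theta,\varphi^\theta)-L(q,\varphi^\theta)=-\theta\,(r_i-q_i)(\varphi_i^\theta).
\]
Minimality of $q$ and convexity of $H_i$ give $0\le H_i(r_i)-H_i(q_i)-(r_i-q_i)(\Phi_i(q^\theta))$. Let $\theta\downarrow0$ and use \eqref{eq:lip}. It follows that $q_i=\Pi_i[e^{\Phi_i(q)}\nu_i]$.

For the last assertion, replace the density of $\Pi_i[p]$ with respect to $p$ by its conditional expectation given $\sigma(\mathfrak S_i)$. This preserves every constraint and, by Jensen's inequality, does not increase the divergence. Since the projection is unique, the density is unchanged.

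(b) Sum \eqref{eq:pythstar} over $i$; in particular $D(r\|q^*)<\infty$. Add Lemma~\ref{lem:convex} at $q=q^*$, where $\Phi_i(q^*)=s_i^*$ up to a constant. \qed

\subsection{Proof of Lemma \ref{lem:track}}\label{pf:track}

We keep the notation of Appendix~\ref{pf:factor}. Put $v^+=(1-1/k)v+T(q,v)/k$. This update preserves the bound $\|v\|\le\beta$. The vector $v^+$ is a convex combination of $v$ and its single-coordinate updates, each update having weight $1/k$. Concavity of $L$, \eqref{eq:gain} and \eqref{eq:PL} give
\[
E(q,v^+)\le E(q,v)-\frac1k\sum_iD(q_i\|b_i)\le(1-c)E(q,v).
\]
By \eqref{eq:smooth}, $\|v^+-\varphi\|\le(1-1/k)\|v-\varphi\|+C\sqrt{E(q,v)}$. For a sufficiently large constant $C_0$, the function
\[
V(q,v)=\|v-\varphi(q)\|+C_0\sqrt{E(q,v)}
\]
therefore satisfies $V(q,v^+)\le(1-c)V(q,v)$. It is at most $C$ by \eqref{eq:var}. Also $\|v^+-v\|\le V(q,v^+)+V(q,v)\le2V(q,v)$.

It remains to show that $V(q',v)\le V(q,v)+C\eta$, where $\eta=d_H(q,q')$. The first term of $V$ is covered by \eqref{eq:lip}. For the second, we mark the objects that belong to $q'$ with a prime. Normalize $v_i$, $\varphi_i$ and $\varphi_i'$ to vanish at a common point; the last expression in \eqref{eq:E} does not depend on the normalization. Then $\sup|g-g'|\le C\eta$ by \eqref{eq:lip}. The densities $d\pi/dQ$ and $d\pi'/dQ'$ lie between $c$ and $C$ and differ uniformly by at most $C\eta$. Since $d_H(Q,Q')\le\eta$, we get $d_H(\pi,\pi')\le C\eta$.

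Let $z$ attain the minimum in \eqref{eq:E} for $(q,v)$. Both $g+z$ and $g'+z$ take values in $[-4k\beta,4k\beta]$, where $\sigma$ is bounded by $C$ and is $C$-Lipschitz. Hence
\begin{align*}
\sqrt{E(q',v)}&\le\|\sigma(g'+z)\|_{L^2(\pi')}\le\|\sigma(g+z)\|_{L^2(\pi')}+C\eta\\
&\le\|\sigma(g+z)\|_{L^2(\pi)}+Cd_H(\pi,\pi')+C\eta\le\sqrt{E(q,v)}+C\eta.
\end{align*}
Applying this with $(q,q',v)=(q^{t-1},q^t,v^t)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{pf:rate}

Fix a minimizer $q^*$. Steps 1 and 2 hold for every period $m$.

\emph{Step 1: the belief update.} Let $p$ be the normalized argument of $\Pi_i$ in round $t$. Up to a constant,
\[
D(r_i\|p)=\alpha\big[H_i(r_i)-r_i(s_i^t)\big]+(1-\alpha)D(r_i\|q_i^{\bar t}).
\]
By \eqref{eq:pyth} and induction on $t$, the belief $q_i^t$ is well defined and feasible, and $D(r_i\|q_i^t)<\infty$ for every feasible $r_i$. Moreover, \eqref{eq:pyth} gives the three-point inequality of proximal methods \citep[cf.][]{chen}:
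\begin{multline}\label{eq:three}
\alpha\big[H_i(q_i^t)-H_i(r_i)-(q_i^t-r_i)(s_i^t)\big]+(1-\alpha)D(q_i^t\|q_i^{\bar t})+D(r_i\|q_i^t)\\
\le(1-\alpha)D(r_i\|q_i^{\bar t}).
\end{multline}
Put $D_{i,t}=D(q_i^*\|q_i^t)$. Taking $r_i=q_i^*$ and using \eqref{eq:pythstar}, we obtain
\begin{equation}\label{eq:node}
(1-\alpha)\big[D_{i,t}-D_{i,\bar t}+D(q_i^t\|q_i^{\bar t})\big]+\alpha J(q_i^t,q_i^*)\le\alpha\,(q_i^t-q_i^*)(s_i^t-s_i^*).
\end{equation}

\emph{Step 2: bounds that do not involve the constraints.} By \eqref{eq:pyth} and \eqref{eq:pythstar},
\begin{equation}\label{eq:init}
D_{i,0}\le H_i(q_i^*)-H_i(q_i^0)\le(q_i^*-q_i^0)(s_i^*)\le d\beta.
\end{equation}
The right side of \eqref{eq:node} is at most $2\alpha d\beta$. Thus $D_{i,t}\le(1-\alpha)D_{i,\bar t}+2\alpha d\beta$, and so $D_{i,t}\le2d\beta$ for all $t$. Since $q_i^0$ minimizes $H_i$ on $\mathcal C_i$ and $-\beta\le W_a\le0$, we also have $F(q^0)-F^*\le d\beta n$.

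\emph{Step 3: descent.} Now let $m=1$, and put
\[
g_t=F(q^t)-F^*,\quad e_t=\sum_aV_a(q^t,v_a^t)^2,\quad\Delta_t=D(q^t\|q^{t-1}),\quad D_t=\sum_iD_{i,t}.
\]
Sum \eqref{eq:three} over $i$. By Pinsker's inequality, replacing $s_i^t$ by $\Phi_i(q^t)$ costs at most $C\alpha\sqrt{e_tD(r\|q^t)}$. Lemma~\ref{lem:convex} at $q=q^t$ then yields
\begin{multline}\label{eq:key}
\alpha\big[F(q^t)-F(r)\big]+(1-\alpha)\Delta_t+(1-\alpha+\alpha\lambda)D(r\|q^t)\\
\le(1-\alpha)D(r\|q^{t-1})+C\alpha\sqrt{e_tD(r\|q^t)}.
\end{multline}
Take $r=q^{t-1}$ and bound the last term by $\frac12D(r\|q^t)+C\alpha^2e_t$. Since $\alpha\le1/2$, this gives
\[
g_t-g_{t-1}+\frac{\Delta_t}{2\alpha}\le C\alpha e_t.
\]
Squaring the inequality of Lemma~\ref{lem:track}, with $((1-c)x+y)^2\le(1-c)x^2+y^2/c$, and summing over $a$ gives $(1+c)e_t\le e_{t-1}+C\Delta_t$. Add the last two inequalities. There is a constant $c_1$ such that, for all sufficiently small $\alpha$, the quantity $\Lambda_t=g_t+e_t$ satisfies
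\begin{equation}\label{eq:descent}
\Lambda_t+c_1e_t\le\Lambda_{t-1},\qquad\Lambda_0\le Cn.
\end{equation}
Taking instead $r=q^*$ in \eqref{eq:key} gives
\begin{equation}\label{eq:dist}
\alpha g_t+(1-\alpha+\alpha\lambda)D_t\le(1-\alpha)D_{t-1}+C\alpha\sqrt{e_tD_t}.
\end{equation}

\emph{Step 4: the geometric rate.} Let $\lambda>0$. Multiply \eqref{eq:dist} by $\lambda$, use $C\lambda\sqrt{e_tD_t}\le\lambda^2D_t/2+C^2e_t/2$, and add \eqref{eq:descent}. For $\Psi_t=\Lambda_t+\lambda(1-\alpha)D_t$ we obtain
\[
\Psi_t+\alpha\lambda g_t+\tfrac12\alpha\lambda^2D_t+(c_1-C\alpha)e_t\le\Psi_{t-1}.
\]
For small $\alpha$ we have $c_1-C\alpha\ge\alpha/2\ge\alpha\lambda/2$. Hence $(1+\alpha\lambda/2)\Psi_t\le\Psi_{t-1}$. Since $g_t\le\Psi_t$ and $\Psi_0\le Cn$, the upper bound follows. The lower bound is \eqref{eq:growth}.

\emph{Step 5: the rate for $\kappa\le1$.} Sum \eqref{eq:dist} over the rounds $t+1,\dots,2t$. We have $D_l\le Cn$ by Step 2, and $\sum_{l>t}e_l\le C\Lambda_t\le Cn$ by \eqref{eq:descent}. Since $\Lambda_l$ is nonincreasing, Cauchy--Schwarz gives
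\[
t\Lambda_{2t}\le\sum_{l=t+1}^{2t}(g_l+e_l)\le\frac{Cn}\alpha+C\sqrt{nt\Lambda_t}\le\frac{C'n}\alpha+\frac{t\Lambda_t}4.
\]
Thus $2t\Lambda_{2t}\le\frac12t\Lambda_t+2C'n/\alpha$. It follows that $t\Lambda_t\le Cn/\alpha$ when $t$ is a power of two, and by monotonicity for all $t$. \qed

\subsection{Proof of Lemma \ref{lem:edge}}\label{pf:edge}

For $\theta\in(0,1)$, let $q^\theta=(1-\theta)q+\theta q'$ in both coordinates. Put $g_l=d(q_l'-q_l)/dq_l^\theta$ for $l\in\{i,j\}$. These functions are bounded and centered, and direct integration gives
\begin{equation}\label{eq:fisher}
\int_0^1\|g_l\|^2_{L^2(q_l^\theta)}\,d\theta=J(q_l,q_l').
\end{equation}
Let $K$ and $K^*$ be the conditional expectations given $x_i$ and given $x_j$ under $\pi_a(q^\theta)$. The map $(\theta,v)\mapsto T_a(q^\theta,v)$ is smooth on the Banach space of bounded functions modulo constants. Its derivative in $v$ at $\varphi_a(q^\theta)$ is $(h_i,h_j)\mapsto-(Kh_j,K^*h_i)$, which has norm less than one by Appendix~\ref{app:tools}. By the implicit function theorem and uniqueness, $\varphi_a(q^\theta)$ is continuously differentiable in $\theta$. Its centered derivatives satisfy
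\[
\dot\varphi_i=K(g_j-\dot\varphi_j),\qquad\dot\varphi_j=K^*(g_i-\dot\varphi_i).
\]

We now work with centered functions in $L^2(q_i^\theta)$ and $L^2(q_j^\theta)$, with norms written $|\cdot|$. Here $K$ has norm at most $\tau$. Put $R=(I-K^*K)^{-1}$ and $\xi=K^*g_i$. Solving the two equations gives $\dot\varphi_i=KR(g_j-\xi)$. Since $0\le R\le(1-\tau^2)^{-1}I$, we have $|R\xi|^2\le\langle\xi,R\xi\rangle/(1-\tau^2)$. Therefore
\begin{align*}
\langle g_i,\dot\varphi_i\rangle&=\langle R\xi,g_j\rangle-\langle\xi,R\xi\rangle\le A_2|g_j|^2+\frac{|R\xi|^2}{4A_2}-\langle\xi,R\xi\rangle\\
&\le A_2|g_j|^2+\Big(\frac1{2\tau}-1\Big)\langle\xi,R\xi\rangle\le A_2|g_j|^2+A_1|g_i|^2.
\end{align*}
The last step uses $\tau\le1/2$ and $\langle\xi,R\xi\rangle\le\tau^2|g_i|^2/(1-\tau^2)$. The left side equals $(q_i'-q_i)(\dot\varphi_i)$. Integrate over $\theta$, using \eqref{eq:fisher} and the continuity \eqref{eq:lip} at the endpoints. \qed

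\subsection{Proof of Theorem \ref{thm:local}}\label{pf:local}

We sum \eqref{eq:node} against weights that are concentrated near one variable $o$ and whose total does not depend on $n$.

\emph{Step 1: weights.} Let $M_{ij}$ be the number of factors joining $i$ and $j$. Put $d'=d(1+\gamma/2)$ and $w_i=\sum_{l\ge0}(M^l)_{io}/(d')^l$. The matrix $M$ is symmetric with row sums at most $d$, so
\begin{equation}\label{eq:w}
w_o\ge1,\qquad\sum_iw_i\le\frac3\gamma,\qquad Mw\le d'w.
\end{equation}
For $a=\{i,j\}$ put $w_a=w_i+w_j$. Then $\sum_{a\ni i}w_a\le3dw_i$. Define
\begin{gather*}
\mathsf e_t^2=\sum_aw_aV_a(q^t,v_a^t)^2,\qquad\mathsf D_t=\sum_iw_iD_{i,t},\\
\mathsf h(q,q')^2=\sum_iw_i\,d_H(q_i,q_i')^2.
\end{gather*}
Fix a multiple $p$ of $m$, and let $\Delta=\sum_iw_iD(q_i^{p+m}\|q_i^p)$.

\emph{Step 2: the message error over one period.} Lemma~\ref{lem:track} and Minkowski's inequality give, for a constant $c_2$,
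\begin{equation}\label{eq:wtrack}
\mathsf e_t\le(1-c_2)\,\mathsf e_{t-1}+C\,\mathsf h(q^t,q^{t-1}).
\end{equation}
For $p+2\le t\le p+m$, rounds $t-1$ and $t$ are both damped towards $q^p$. By \eqref{eq:projlip}, $d_H(q_i^t,q_i^{t-1})\le\alpha\osc(s_i^t-s_i^{t-1})$. The last assertion of Lemma~\ref{lem:track} then gives $\mathsf h(q^t,q^{t-1})\le C\alpha\,\mathsf e_{t-1}$. Put $\theta=1-c_2/2$. For small $\alpha$, it follows that $\mathsf e_t\le\theta\,\mathsf e_{t-1}$ in these rounds.

The triangle inequality and a geometric sum now give $\mathsf h(q^{p+1},q^p)\le\sqrt\Delta+C\alpha\,\mathsf e_{p+1}$. Insert this in \eqref{eq:wtrack} and move the last term to the left. For small $\alpha$ we get $\mathsf e_{p+1}\le\theta\,\mathsf e_p+C\sqrt\Delta$, and hence $\mathsf e_{p+1}^2\le\theta\,\mathsf e_p^2+C\Delta$. Consequently, for a constant $C_1$,
\begin{equation}\label{eq:period}
\theta^{-m}\,\mathsf e_{p+m}^2\le\mathsf e_p^2+C_1\Delta.
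\end{equation}

\emph{Step 3: the belief error over one period.} Let $t=p+m$, so that $\bar t=p$. Put $\mathsf J=\sum_iw_iJ(q_i^t,q_i^*)$, which is finite and at least $\mathsf D_t$. Since $d\ge3$, we have $\tau<1/2$, and Lemma~\ref{lem:edge} applies. Using \eqref{eq:w} and $d(A_1+A_2)=1-\gamma$, we obtain
\[
\sum_iw_i(q_i^t-q_i^*)\big(\Phi_i(q^t)-s_i^*\big)\le(dA_1+d'A_2)\,\mathsf J\le(1-\gamma/2)\,\mathsf J.
\]
By Pinsker's inequality and Cauchy--Schwarz,
\[
\sum_iw_i(q_i^t-q_i^*)\big(s_i^t-\Phi_i(q^t)\big)\le\sqrt{d\,\mathsf J}\;\mathsf e_t\le\frac\gamma4\mathsf J+\frac d\gamma\mathsf e_t^2.
\]
The weighted sum of \eqref{eq:node} therefore gives
\begin{equation}\label{eq:wbelief}
(1-\alpha)(\mathsf D_t-\mathsf D_p)+\frac\Delta2+\frac{\alpha\gamma}4\mathsf D_t\le\frac{\alpha d}\gamma\mathsf e_t^2.
\end{equation}

\emph{Step 4: contraction.} Divide \eqref{eq:period} by $2C_1$ and add it to \eqref{eq:wbelief}. The terms in $\Delta$ cancel. The quantity $\Psi_t=(1-\alpha)\mathsf D_t+\mathsf e_t^2/(2C_1)$ then satisfies $(1+\alpha\gamma/4)\Psi_{p+m}\le\Psi_p$, provided that
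\[
\theta^{-m}-1\ge\frac{2C_1d\,\alpha}\gamma+\frac{\alpha\gamma}4.
\]
Since $\theta^{-m}-1\ge(1-\theta)\theta^{-m}$, this follows from $\alpha(1-c)^m\le c\gamma$ when $c$ is small enough. By \eqref{eq:init}, \eqref{eq:w} and $V_a\le C$, we have $\Psi_0\le C/\gamma$. Finally $D_{o,t}\le2\Psi_t$, and $o$ was arbitrary. The bound on the number of rounds follows from Pinsker's inequality. \qed

\subsection{Proof of Corollary \ref{cor:horizon}}\label{pf:horizon}

The factor graph is a tree with $d=2$ and $k=3$. At most four variables lie at each positive distance from a given one. With $\tau=\tanh(\beta/2)$, row sums give $\chi\le1+4\tau/(1-\tau)\le2e^\beta$. The same bound holds for every submodel.

By locality, $q_i^t$ and $q_i^{t+1}$ are unchanged if we keep only the variables within distance $t+1$ of $i$ and the factors among them. This submodel has at most $4t+5$ variables. Theorem~\ref{thm:rate} places both beliefs within $C\sqrt{t+1}\,e^{-ct}$ of the optimal belief of the submodel. Hence $\|q_i^{t+1}-q_i^t\|_1\le C\sqrt{t+1}\,e^{-ct}$. In the full model $q_i^t\to q_i^*$, again by Theorem~\ref{thm:rate}. Summing the increments proves the first claim.

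For the second claim, the original and the extended model produce the same belief about $u_0$ after $N$ rounds. Apply the first claim to both. \qed

\subsection{Proof of Proposition \ref{prop:star}}\label{pf:star}

Say that a belief or message on $\{-1,1\}$ has field $u$ if it is proportional to $e^{ux}$. A factor maps an incoming field $u$ to the outgoing field $\vartheta(u)=\artanh(\tau\tanh u)$. The constraint $q_j(1)\ge1-\epsilon$ says that the field of $q_j$ is at least $\ell=\artanh(1-2\epsilon)>0$.

Take $N+1$ leaves, each with this constraint and with prior field $-\artanh\tau$. The uncorrected field at a leaf is always negative, so the corrected field is always $\ell$. Give the center the prior field $-N\vartheta(\ell)$. Let $y_t$ and $z_t$ be the fields of the messages into the center and into a leaf, respectively. Then
\[
y_{t+1}=\vartheta(\ell-z_t),\qquad z_{t+1}=\vartheta\big(N(y_t-\vartheta(\ell))\big).
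\]
Thus $y_{t+2}$ is a smooth, strictly decreasing function of $y_t$. Its only fixed point is $\vartheta(\ell)$, where its slope is $-N\tau\vartheta'(\ell)$. For large $N$ this point is repelling, so an orbit can converge only by hitting it. The function is injective and $y_0=0\ne\vartheta(\ell)$, so this never happens. The field of the central belief is $(N+1)y_t-N\vartheta(\ell)$, which therefore does not converge. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{pf:sharp}

All three parts rest on classical computations for the Ising model. For (a) and (b), take uniform priors and the constraints $q_i(1)\ge1/2$. The uniform beliefs $q^*$ are stationary, with $v^*=0$. Let $r$ have means $\xi_i\ge0$, so that it is feasible. Then $D(r\|q^*)=|\xi|^2/2+o(|\xi|^2)$. For $a=\{i,j\}$, the two variables have variance one and covariance $\tau$ under $\pi_a(q^*)$. The second-order expansion of the divergence in an exponential family gives
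\[
D(\pi_a(r)\|\pi_a(q^*))=\frac{\xi_i^2+\xi_j^2-2\tau\xi_i\xi_j}{2(1-\tau^2)}+o(|\xi|^2).
\]
By \eqref{eq:identity}, $F(r)-F(q^*)=\frac12\xi^\top B\xi+o(|\xi|^2)$, where
\[
(B\xi)_i=\xi_i+\sum_{a=\{i,j\}}\frac{\tau^2\xi_i-\tau\xi_j}{1-\tau^2}.
\]

(a) Let $w\ge0$ be an eigenvector with $u:=\Gamma w=\chi w$. The relations \eqref{eq:walk} hold for this $w$, and give $u_i=z_{ai}+\tau z_{aj}$ for $a=\{i,j\}$. Hence $(\tau^2u_i-\tau u_j)/(1-\tau^2)=-\tau z_{aj}=-y_{ai}$, and so $Bu=w=u/\chi$. As $\xi\to0$ along $u$, the ratio $(F(r)-F(q^*))/D(r\|q^*)$ tends to $1/\chi$.

(b) On a $d$-regular graph, $\mathbf 1^\top B\mathbf 1=n(1-(d-1)\tau)/(1+\tau)<0$. So $q^*$ is not a minimizer.

(c) Take a rooted tree of depth $t+1$ with uniform priors, in which every variable other than a leaf has $d-1$ children. In one model constrain all leaves to $\{1\}$, and in another to $\{-1\}$, with $\epsilon=0$. After $t$ rounds, a local algorithm gives the same output at the root in both models. The optimal root beliefs have fields $\pm u_{t+1}$, where
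\[
u_1=(d-1)\artanh\tau,\qquad u_{l+1}=(d-1)\vartheta(u_l).
\]
In one of the two models, the total variation error is therefore at least $\frac12\tanh u_{t+1}$. The function $\vartheta$ is increasing and strictly concave on $[0,\infty)$, with $\vartheta(0)=0$ and $\vartheta'(0)=\tau$. If $(d-1)\tau>1$, then $u_l$ tends to a positive limit. Otherwise $u_l\to0$ and $u_{l+1}/u_l\to(d-1)\tau$. \qed

\end{document}
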